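# Which Faults Preserve Learnability? A Sunflower Theorem for Fault-Tolerant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In fault-tolerant PAC learning, a model is evaluated after a fault has replaced its parameters. The fault is drawn from a distribution that an adversary picks from a given set. VC classes are known to remain learnable when these sets have bounded size. For binary classification, we determine exactly which restrictions on the sets keep the sample complexity bounded in terms of the VC-dimension. They are those whose *sunflower dimension* is finite at every scale, and empirical risk minimization then succeeds.

For VC-dimension $d\ge3$, small error $\epsilon$, constant confidence, and sunflower dimension at most $m\ge1/\epsilon$ at a scale of order $\epsilon$, the worst-case sample complexity is $m^{\Theta(2^d/\epsilon)}$. For purely adversarial faults it is nearly linear in $m$. We also characterize the classes whose sample complexity is bounded over all fault-types. Finally, we improve the known bound for threshold networks that may lose any $k$ edges.

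## 1. Introduction

A model running on unreliable hardware does not always compute the function it was trained to compute. Weights drift, bits flip and connections break. Choosing the model that behaves best in these conditions is a statistical problem, and it can need much more data than choosing the most accurate model.

Wu, Wang and Grama (2024) formalized this problem. A *fault-type* $\mathcal U$ assigns to each parameter $\mathbf w$ a set $\mathcal U(\mathbf w)$ of distributions over parameters. On an example $(\mathbf x,y)$, the model $h_{\mathbf w}$ pays

$$\sup_{p\in\mathcal U(\mathbf w)}\ \Pr_{\mathbf u\sim p}[h_{\mathbf u}(\mathbf x)\ne y].$$

They proved that a class of VC-dimension $d$ is learnable from about $B^2d/\epsilon^2$ examples when every $\mathcal U(\mathbf w)$ has at most $B$ elements. They also proved that some restriction is needed, even for $d=1$, and they left a precise characterization open.

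A bound on cardinality is far from necessary. It excludes, for instance, random noise whose law an adversary can bias slightly. We therefore ask: *which restrictions on the faults keep the sample complexity under the control of the VC-dimension?*

**Our contributions.** We answer this question for binary classification. A restriction is described by a *fault model*, the collection of sets that $\mathcal U(\mathbf w)$ is allowed to be. Its *sunflower dimension* is the size of the largest sunflower of parameter sets that it shatters. The definition involves no hypothesis class.

Theorem 2, our main result, shows that finiteness of this dimension at every scale is necessary and sufficient. In particular, a fault model that admits a uniform sample bound for VC-dimension 2 admits one for every VC-dimension. The proof rests on a sunflower lemma for VC families in which each set carries its own probability measure.

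The resulting bound is doubly exponential in $d$ and exponential in $1/\epsilon$. Theorem 3 shows that both features are unavoidable. Faults that combine chance and choice are thus much harder than purely random or purely adversarial ones.

Altogether, we prove:

1. an exact characterization of the fault models that preserve learnability (Theorem 2);
2. the worst-case rate $m^{\Theta(2^d/\epsilon)}$ in the range stated in the abstract (Theorems 2 and 3), and a nearly linear dependence on $m$ for every adversarial model (Theorem 1);
3. that a class has bounded sample complexity over all adversarial fault-types exactly when its star number is finite, and over all fault-types exactly when its Dilworth width is finite (Theorem 4);
4. a bound for threshold networks under any deletion budget, which for one hidden layer is nearly linear in the number of weights (Theorem 5).

**Related work.** The closest work is that of Wu et al. (2024), described above. For perturbations of the *input*, Montasser et al. (2019) showed that VC classes are learnable, though in general only improperly, and Hanneke and Shaeiri (2026) obtained optimal rates. Those learners do not apply here, because a fault-tolerant learner must output a parameter. Sufficient conditions for proper robust learning appear in Ashtiani et al. (2020) and Raman et al. (2023). Ben-David et al. (2019) and Asilis et al. (2025) give obstacles to characterizing individual proper learning problems. Our characterizations instead take the worst case over a family of problems.

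Several of our arguments have known roots. Lemma 1 adapts the hidden-subset lower bounds of Montasser et al. and Wu et al. to real-valued losses. Lemma 2 follows the plan of the Erdős–Rado (1960) sunflower lemma, and is in the spirit of the Kadec–Pełczyński (1962) splitting into a dominated part and a disjoint part. Fox et al. (2023) study exact sunflowers among sets of bounded size and VC-dimension. Our sets have arbitrary size and may be trimmed. The star number is due to Hanneke and Yang (2015), and our upper bound in terms of it resembles observations of Hanneke (2024) on disagreement regions. Theorem 5 combines sample compression (Littlestone & Warmuth, 1986) with the support-constraint argument of Calafiore and Campi (2005).

## 2. Problem Formulation

Let $\mathcal W$ be an infinite measurable space of parameters. A function $f:\mathcal W\times\mathcal X\to\{0,1\}$, measurable in its first argument, defines the class $\mathcal H_f=\{h_{\mathbf w}=f(\mathbf w,\cdot)\}$. The *error set* of an example $z=(\mathbf x,y)$ is

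$$E_z=\{\mathbf u\in\mathcal W: h_{\mathbf u}(\mathbf x)\ne y\}.$$

**Fault-types.** A *fault set* is a nonempty set $V$ of probability distributions on $\mathcal W$. Write

$$\phi_V(E)=\sup_{p\in V}p(E).$$

This set function is monotone and subadditive. We call $V$ *adversarial* if it consists of point masses. We then regard it as a subset of $\mathcal W$, so that $\phi_V(E)=1\{V\cap E\neq\emptyset\}$.

A *fault-type* $\mathcal U$ maps parameters to fault sets. The *faulty loss* of $\mathbf w$ on $z$ is $\phi_{\mathcal U(\mathbf w)}(E_z)$.

**Fault-tolerant PAC learning.** The risk of $\mathbf w$ is its expected faulty loss under the data distribution. Its regret is its risk minus the infimum of all risks. Let $\mathcal M(\epsilon,\delta;\mathcal H_f,\mathcal U)$ be the least number of i.i.d. examples from which some learner, for every data distribution, outputs a parameter of regret below $\epsilon$ with probability at least $1-\delta$. We take $\epsilon,\delta\le1/2$.

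ERM denotes any rule that minimizes the empirical faulty loss on $n$ examples to within $1/n$. Our lower bounds also hold for randomized learners. We make the usual measurability assumptions for uniform convergence, which are automatic when $\mathcal X$ is countable.

**Fault models.** A *fault model* $\mathfrak F$ is a nonempty collection of fault sets. A fault-type *obeys* $\mathfrak F$ if all its values lie in $\mathfrak F$.

**Definition 1.** Let $\mathcal M_{\mathfrak F}(d;\epsilon,\delta)$ be the supremum of $\mathcal M(\epsilon,\delta;\mathcal H_f,\mathcal U)$ over all $\mathcal X$, all $f$ with $\mathsf{VC}(\mathcal H_f)\le d$, and all $\mathcal U$ obeying $\mathfrak F$. We say that $\mathfrak F$ *preserves learnability* if this supremum is finite for all $d,\epsilon,\delta$.

**Example 1** (Bounded choice). The model of all fault sets with at most $B$ elements is the one treated by Wu et al. (2024). Random faults are the case $B=1$.

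**Example 2** (Bounded information). Allow $V$ if some distribution $\mu_V$ satisfies $\mathrm{KL}(p\|\mu_V)\le\kappa$ for all $p\in V$. This includes Gaussian weight noise of variance $s^2$ together with an adversarial drift of Euclidean norm at most $\rho$. In that case $\kappa=\rho^2/(2s^2)$, whatever the number of weights.

**Sunflowers.** Sets $F_1,\dots,F_m\subseteq\mathcal W$ form a *sunflower* if $F_i=K\cup P_i$ for pairwise disjoint measurable sets $K,P_1,\dots,P_m$. The *kernel* $K$ and the *petals* $P_i$ may be empty. Every subfamily of a sunflower is a sunflower.

**Definition 2.** Let $0<\gamma\le1$. The model $\mathfrak F$ *$\gamma$-shatters* $F_1,\dots,F_m$ if there are levels $r_1,\dots,r_m\in[0,1]$ such that, for every $I\subseteq[m]$, some $V\in\mathfrak F$ satisfies

$$\phi_V(F_i)\ge r_i+\gamma\quad(i\in I),\qquad \phi_V(F_i)\le r_i\quad(i\notin I).$$

The *sunflower dimension* $\mathsf{SF}_\gamma(\mathfrak F)$ is the supremum of the sizes of $\gamma$-shattered sunflowers.

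**Standard tools.** For independent uniform signs $\sigma_i$, put

$$\mathsf R(F_1,\dots,F_n)=\mathbb E_\sigma\sup_{V\in\mathfrak F}\sum_{i=1}^n\sigma_i\phi_V(F_i).$$

We use the following known results, in which $C$ and $c_0\le1$ are positive absolute constants.

**(T1)** If $\mathsf R(E_{z_1},\dots,E_{z_n})\le\rho n$ for all $z_1,\dots,z_n$, then ERM has regret at most $4\rho+O(\sqrt{\log(1/\delta)/n})$ with probability at least $1-\delta$, for every fault-type obeying $\mathfrak F$ (Shalev-Shwartz & Ben-David, 2014, Ch. 26).

**(T2)** For a $\{0,1\}$-valued loss class of VC-dimension $v$, ERM needs $O((v+\log(1/\delta))/\epsilon^2)$ examples. Agnostically learning all labelings of $k\ge1$ points needs $\Omega((k+\log(1/\delta))/\epsilon^2)$ examples when $\epsilon,\delta<1/64$ (Anthony & Bartlett, 1999, Chs. 4–5).

**(T3)** Let $\mathsf{VC}(\mathcal H_f)\le d$, let $\mu$ be a distribution on $\mathcal W$, and let $0<\alpha\le1$. Any finite list of error sets splits into at most $(C/\alpha)^{2^{d+1}}$ groups, within each of which $\mu(E\triangle E')\le\alpha$. Indeed, for each label the error sets have VC-dimension below $2^{d+1}$ (Assouad, 1983), so the packing bound of Haussler (1995) applies.

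**(T4)** Let $0<\eta<1$. If no $m+1$ of the sets $F_1,\dots,F_t$ are $c_0\eta$-shattered, then

$$\mathsf R(F_1,\dots,F_t)\le\eta t+\sqrt{Cmt\log(2/\eta)}.$$

Indeed, the vectors $(\phi_V(F_i))_i$ have an $\eta$-cover of size $(2/\eta)^{O(m)}$ in normalized Euclidean distance (Mendelson & Vershynin, 2003, Thm. 1), and Massart's lemma applies to the cover.

## 3. Main Results

### 3.1. General Characterization of Fault Models

All our lower bounds come from one lemma. A $\gamma$-shattered family of $2k$ error sets satisfies its hypothesis once the sets are paired up.

**Lemma 1.** *Suppose that examples $z_{j,b}$ and levels $r_{j,b}\in[0,1]$, for $j\in[k]$ and $b\in\{0,1\}$, and fault sets $V_\sigma$, for $\sigma\in\{0,1\}^k$, satisfy*

$$\phi_{V_\sigma}(E_{z_{j,b}})\le r_{j,b}\ \text{ if } b=\sigma_j,\qquad \phi_{V_\sigma}(E_{z_{j,b}})\ge r_{j,b}+\gamma\ \text{ if } b\ne\sigma_j.$$

*Then some fault-type with values among the $V_\sigma$ has*

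$$\mathcal M(\gamma/4,1/2;\mathcal H_f,\mathcal U)\ge \frac{k\gamma^2}{128}-\log_2\frac{34}{\gamma}.$$

*If $\gamma=1$, some such fault-type needs $\Omega((k+\log(1/\delta))/\epsilon^2)$ examples for $\epsilon,\delta<1/64$.*

*Proof.* Let $g_\sigma(j,b)=\phi_{V_\sigma}(E_{z_{j,b}})-r_{j,b}\in[-1,1]$, and let $\bar g_\sigma$ be its mean over all $2k$ pairs. Let $\mathcal D_\sigma$ be uniform on the $k$ pairs $(j,\sigma_j)$, which we identify with their examples. The hypothesis gives

$$\mathbb E_{\mathcal D_\sigma}g_\sigma\le\bar g_\sigma-\gamma/2.$$

By pigeonhole, there is a set $\Sigma$ of at least $(\gamma/17)2^k$ strings whose means differ by at most $\gamma/8$. Let $\mathcal U$ map $\mathcal W$ onto $\{V_\sigma:\sigma\in\Sigma\}$.

Draw $\sigma$ uniformly from $\Sigma$, and give a learner $n$ examples from $\mathcal D_\sigma$. Its output has fault set $V_\tau$ for some $\tau\in\Sigma$. Regret below $\gamma/4$ implies

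$$\mathbb E_{\mathcal D_\sigma}g_\tau<\bar g_\sigma-\gamma/4\le\bar g_\tau-\gamma/8.\tag{1}$$

Consider a second experiment, in which $\sigma$ is uniform on $\{0,1\}^k$ and the examples are drawn uniformly from all $2k$ pairs, independently of $\sigma$. Given $\tau$, the difference $\mathbb E_{\mathcal D_\sigma}g_\tau-\bar g_\tau$ is an average of $k$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, (1) has probability at most $e^{-k\gamma^2/128}$.

The first experiment has density at most $(17/\gamma)2^n$ with respect to the second. A successful learner therefore requires $(17/\gamma)2^ne^{-k\gamma^2/128}\ge1/2$, which gives the first bound.

If $\gamma=1$, let $\mathcal U$ take all the values $V_\sigma$. The loss on $z_{j,b}$ is then $1\{\sigma_j\ne b\}$, and (T2) applies. □

**Fact 1.** *Every sunflower is a family of error sets of a class of VC-dimension at most 2.*

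*Proof.* Take $\mathcal X=[m]$ and $h_{\mathbf u}(i)=1\{\mathbf u\in F_i\}$, so that $E_{(i,0)}=F_i$. Each hypothesis is constant or the indicator of one point. None has the pattern $110$ on three points. □

**Warm-up: adversarial fault models.** If all fault sets are adversarial, $\mathsf{SF}_\gamma$ does not depend on $\gamma$. It then takes the place of the cardinality $B$ in the bound of Wu et al., and it gives a lower bound for every model.

**Theorem 1.** *Let $\mathfrak F$ consist of adversarial fault sets, with $2\le m=\mathsf{SF}_1(\mathfrak F)<\infty$. For $d\ge2$ and $\epsilon,\delta<1/64$,*

$$\Omega\!\left(\frac{m+\log(1/\delta)}{\epsilon^2}\right)\le\mathcal M_{\mathfrak F}(d;\epsilon,\delta)\le O\!\left(\frac{md\log(md)+\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* The lower bound follows from Fact 1 and Lemma 1. For the upper bound, suppose that the loss class shatters $z_1,\dots,z_n$. By (T2), it suffices to show $n=O(md\log(md))$.

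For each $T\subseteq[n]$, choose $V_T\in\mathfrak F$ that meets $E_{z_i}$ exactly when $i\in T$. The *trace* of a parameter $\mathbf u$ is $\{i:\mathbf u\in E_{z_i}\}$. For $i\in T$, choose $\mathbf u_{T,i}\in V_T\cap E_{z_i}$. Its trace is contained in $T$.

By Sauer's lemma there are at most $(n+1)^d$ traces. Put $b=\lceil d\log_2(n+1)\rceil+4$. A uniformly random $T$ contains a trace of size at least $b$ with probability at most $1/16$.

Independently, choose a uniformly random $J\subseteq[n]$ of size $t=\lfloor n/(16b)\rfloor$. For $i\in J$, let $P_i$ consist of the parameters whose trace meets $J$ in exactly $\{i\}$. These sets are disjoint. Define

$$T'=\{i\in J:V_T\cap P_i\ne\emptyset\}\subseteq T\cap J.$$

An index $i\in T\cap J$ can be missing from $T'$ only if the trace of $\mathbf u_{T,i}$ contains another element of $J$. Hence

$$\mathbb E\,|(T\cap J)\setminus T'|\le t\left(\frac1{16}+\frac{bt}{n}\right)\le\frac t8.$$

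Fix a $J$ for which this bound holds on average over $T$. By Markov's inequality, at least half the subsets of $J$ lie within Hamming distance $t/4$ of some $T'$. A ball of that radius contains at most an $e^{-t/8}$ fraction of the subsets. So there are at least $e^{t/8}/2$ distinct sets $T'$.

These sets have VC-dimension at most $m$, because the $P_i$ form a sunflower. Sauer's lemma gives either $t<m$ or $e^{t/8}/2\le(et/m)^m$. Thus $t=O(m)$, so $n=O(md\log(n+1))$, and the claim follows. □

**General fault models.** The preceding proof used the fact that a fault set of loss zero contains no erring parameter. Nothing similar holds for sets of distributions, since a low loss may still be close to 1. We replace it with a structural property of VC families.

**Lemma 2** (Trimming to a sunflower). *Let $\mathsf{VC}(\mathcal H_f)\le d$, let $t\ge2$ be an integer, and let $0<\eta\le1/2$. There is $N_0=(t/\eta)^{O(2^d/\eta)}$ with the following property. For any error sets $E_1,\dots,E_{N_0}$, not necessarily distinct, and any distributions $\nu_1,\dots,\nu_{N_0}$ on $\mathcal W$, there are a set $J$ of $t$ indices and a sunflower $(F_i)_{i\in J}$ such that*

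$$F_i\subseteq E_i\quad\text{and}\quad\nu_i(E_i\setminus F_i)\le2\eta\qquad(i\in J).$$

*Proof.* Identify measures with their densities with respect to $\sum_i\nu_i$. Write $\wedge$ for the pointwise minimum and $\|\cdot\|$ for total mass. Set

$$T=\lfloor1/\eta\rfloor+1,\qquad Q=\left\lceil(Ct^2T/\eta)^{2^{d+1}}\right\rceil,\qquad N_0=(2tQ)^T.$$

At stage $s$ we maintain an index set $I_s$ and a measure $\lambda_s$ with

$$|I_s|\ge(2tQ)^{T-s},\qquad\|\lambda_s\|\le st,\qquad\|\nu_i\wedge\lambda_s\|\ge s\eta\quad(i\in I_s).\tag{2}$$

Start with all indices and $\lambda_0=0$. Stage $T$ cannot be reached, since $T\eta>1$. It therefore suffices to show that at each stage $s<T$ we either find the sunflower or advance.

Apply (T3) to $\lambda_s/\|\lambda_s\|$ with $\alpha=\eta/(t^2T)$, and let $I\subseteq I_s$ be the largest group. If $\lambda_s=0$, take $I=I_s$. Then $|I|\ge|I_s|/Q\ge2t$, and

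$$\lambda_s(E_i\triangle E_j)\le\eta/t\qquad(i,j\in I).\tag{3}$$

Let $\nu_i'=(\nu_i-\lambda_s)_+$. Say that a $(t-1)$-set $A\subseteq I$ *covers* an index $i\in I\setminus A$ if

$$\Big\|\nu_i'\wedge\sum_{j\in A}\nu_j\Big\|>\eta.$$

*Case 1: some $t$-set $J\subseteq I$ has no element covered by the others.* Put $K=\bigcap_{j\in J}E_j$ and

$$P_i=\Big\{\mathbf u\in E_i\setminus K:\ \nu_i(\mathbf u)>\sum_{j\in J\setminus\{i\}}\nu_j(\mathbf u)\Big\}.$$

These sets are pairwise disjoint, so the sets $F_i=K\cup P_i\subseteq E_i$ form a sunflower.

On $E_i\setminus F_i$ we have $\nu_i'\le\nu_i\le\sum_{j\in J\setminus\{i\}}\nu_j$. Since $i$ is not covered, this gives $\nu_i'(E_i\setminus F_i)\le\eta$. By (3),

$$\lambda_s(E_i\setminus F_i)\le\sum_{j\in J}\lambda_s(E_i\setminus E_j)\le\eta.$$

As $\nu_i\le\lambda_s+\nu_i'$, this is the required sunflower.

*Case 2: every $t$-subset of $I$ has an element covered by the others.* By averaging, some $A$ covers at least

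$$\binom{|I|}{t}\Big/\binom{|I|}{t-1}=\frac{|I|-t+1}{t}\ge\frac{|I|}{2t}$$

indices. Let $I_{s+1}$ consist of those indices, and put $\lambda_{s+1}=\lambda_s+\sum_{j\in A}\nu_j$. Nonnegative numbers satisfy

$$a\wedge(b+c)=(a\wedge b)+\big((a-b)_+\wedge c\big).$$

Therefore $\|\nu_i\wedge\lambda_{s+1}\|>\|\nu_i\wedge\lambda_s\|+\eta$ for $i\in I_{s+1}$, and (2) holds at stage $s+1$. □

We can now prove the main result.

**Theorem 2.** *For every fault model $\mathfrak F$, the following are equivalent.*

1. *$\mathfrak F$ preserves learnability.*
2. *$\mathcal M_{\mathfrak F}(2;\epsilon,1/2)<\infty$ for every $\epsilon$.*
3. *$\mathsf{SF}_\gamma(\mathfrak F)<\infty$ for every $\gamma$.*

*Moreover, there is an absolute constant $c>0$ such that, with $m=\mathsf{SF}_{c\epsilon}(\mathfrak F)$, ERM achieves*

$$\mathcal M_{\mathfrak F}(d;\epsilon,\delta)\le\left(\frac{m+2}{\epsilon}\right)^{O(2^d/\epsilon)}+O\!\left(\frac{\log(1/\delta)}{\epsilon^2}\right).\tag{4}$$

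*Proof.* The first statement implies the second. Fact 1 and Lemma 1 give

$$\mathcal M_{\mathfrak F}(2;\gamma/4,1/2)\ge\frac{\gamma^2\lfloor\mathsf{SF}_\gamma(\mathfrak F)/2\rfloor}{128}-\log_2\frac{34}\gamma,$$

so the second implies the third. It remains to prove (4) for finite $m$.

Put $\eta=\epsilon/100$, $c=c_0/100$ and $t=2+\lceil Cm\log(2/\eta)/\eta^2\rceil$. By (T4), every sunflower of size $t$ satisfies

$$\mathsf R(F_1,\dots,F_t)\le2\eta t.\tag{5}$$

Fix error sets $E_1,\dots,E_n$. For each sign vector $\sigma$, choose $V_\sigma\in\mathfrak F$ within $\eta n$ of the supremum in $\mathsf R(E_1,\dots,E_n)$. For each $i$, choose $p_{\sigma,i}\in V_\sigma$ with $p_{\sigma,i}(E_i)\ge\phi_{V_\sigma}(E_i)-\eta$. Define

$$\nu_i=\mathbb E_\sigma\,p_{\sigma,i}.$$

Apply Lemma 2 repeatedly to the pairs $(E_i,\nu_i)$, removing the $t$ selected indices each time. We obtain disjoint blocks $J_1,J_2,\dots$ that leave out fewer than $N_0$ indices, and a sunflower $(F_i)$ on each block. Because the $\nu_i$ are averaged over $\sigma$, the blocks and the sunflowers do not depend on $\sigma$.

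For $i$ in a block, the inclusion $F_i\subseteq E_i$ and the inequality $\phi_{V_\sigma}(F_i)\ge p_{\sigma,i}(F_i)$ give

$$0\le\phi_{V_\sigma}(E_i)-\phi_{V_\sigma}(F_i)\le\eta+p_{\sigma,i}(E_i\setminus F_i).$$

The right side has expectation $\eta+\nu_i(E_i\setminus F_i)\le3\eta$. Each index outside the blocks contributes at most 1. Using (5),

$$\begin{aligned}\mathsf R(E_1,\dots,E_n)&\le\eta n+3\eta n+N_0+\sum_a\mathbb E_\sigma\sum_{i\in J_a}\sigma_i\phi_{V_\sigma}(F_i)\\&\le4\eta n+N_0+\sum_a\mathsf R\big((F_i)_{i\in J_a}\big)\\&\le6\eta n+N_0.\end{aligned}$$

For $n\ge N_0/\eta$, (T1) bounds the regret of ERM by $28\eta+O(\sqrt{\log(1/\delta)/n})$. Substituting the values of $t$ and $N_0$ gives (4). □

The criterion simplifies when a weaker adversary is always allowed. Let the *spread* $\mathsf{sp}_\gamma(\mathfrak F)$ be the supremum of those $b$ for which one $V\in\mathfrak F$ has $\phi_V(P_i)\ge\gamma$ on $b$ disjoint sets $P_1,\dots,P_b$.

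**Corollary 1.** *Every model satisfies $\mathsf{SF}_\gamma\le\mathsf{sp}_\gamma+1$. A model that is closed under taking nonempty subsets of its fault sets preserves learnability if and only if its spread is finite at every scale.*

*Proof.* In a shattered sunflower, let $i_0$ have the smallest level, and take a $V$ realizing $I=[m]\setminus\{i_0\}$. Then $\phi_V(K)\le r_{i_0}\le r_i$. Subadditivity gives $\phi_V(P_i)\ge\gamma$ for all $i\ne i_0$.

Conversely, let $V,P_1,\dots,P_b$ witness spread $b$. Choose $p_i\in V$ with $p_i(P_i)\ge3\gamma/4$. Join distinct $i,j$ if $p_i(P_j)>\gamma/4$ or $p_j(P_i)>\gamma/4$. This graph has average degree at most $8/\gamma$, so it has an independent set of size at least $\gamma b/9$.

Reserve one member $i_0$ of this independent set. The fault sets $\{p_{i_0}\}\cup\{p_i:i\in I\}$ then $\gamma/2$-shatter the sets $P_i$ of its other members, with levels $\gamma/4$. So $\mathsf{SF}_{\gamma/2}\ge\gamma b/9-1$, and Theorem 2 applies. □

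**Example 3.** The model of Example 1 has spread at most $B/\gamma$.

In Example 2, the data processing inequality gives $\kappa\ge p(P)\ln(1/\mu_V(P))-\ln2$ for every $p\in V$. The spread is therefore at most $e^{(\kappa+\ln2)/\gamma}$. This model preserves learnability although its fault sets can be infinite.

Finite spread is not necessary in general. A model that is totally ordered by inclusion has $\mathsf{SF}_\gamma\le1$, however large its fault sets are.

**Tightness of the rate.** The exponent in (4) is the product of the number of stages in Lemma 2 and the exponent in (T3). Both factors are needed simultaneously.

**Theorem 3.** *There is $\epsilon_0>0$ such that, for all $d\ge3$, $m\ge32$ and $\epsilon\le\epsilon_0$, some fault model on $\mathcal W=\mathbb N$ has $\mathsf{SF}_\gamma\le m$ for every $\gamma$, and*

$$\mathcal M_{\mathfrak F}(d;\epsilon,1/2)\ge m^{\Omega(2^d/\epsilon)}.$$

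*For $m\ge1/\epsilon$, this matches (4) up to the constant in the exponent.*

*Proof.* Put $q=\lfloor m/16\rfloor$, $D=2^{d-2}$ and $L=\lfloor1/(64\epsilon)\rfloor$.

Let $Z$ count the agreements between a fixed word of $[q]^D$ and a uniformly random one. Markov's inequality applied to $q^Z$ gives

$$\Pr[Z\ge3D/4]\le(2-1/q)^Dq^{-3D/4}\le q^{-D/7},$$

since $2-1/q\le q^{0.6}$ for integers $q\ge2$. A greedy choice thus yields a code $\mathcal C\subseteq[q]^D$ with $|\mathcal C|\ge q^{D/7}$, whose distinct words differ in more than $D/4$ positions.

*The class.* Let $\mathcal X=\mathcal C^L$, and write $\mathbf x=(\mathbf x^1,\dots,\mathbf x^L)$. An *atom* is a triple $(\pi,j,a)$ with $\pi\in\mathcal C^{l-1}$ for some $l\in[L]$, $j\in[D]$ and $a\in[q]$. Its *level* is $l$ and its *slot* is $(l,j)$. Identify the atoms with distinct parameters, and set

$$h_{(\pi,j,a)}(\mathbf x)=1\{\mathbf x\text{ begins with }\pi\text{ and }\mathbf x^l_j=a\}.$$

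All other parameters compute the zero function. Call one of them $\bot$.

Suppose that $v\ge2$ points are shattered. Let $l$ be the first level at which they do not all agree, and let two of them, $\mathbf x$ and $\mathbf x'$, differ there. An atom that outputs 1 on both has level at most $l$. If its level is below $l$, it outputs 1 on all $v$ points. At most $D$ atoms of level $l$ output 1 on $\mathbf x$. Hence $2^{v-2}\le D+1$, which gives $v\le d$.

*The fault model.* The set $E_{\mathbf x}:=E_{(\mathbf x,0)}$ has exactly one atom in each of the $LD$ slots. For distinct points, these sets differ in more than $D/4$ slots. Let $p_{\mathbf x}$ be uniform on $E_{\mathbf x}$. Let $V_\emptyset$ contain:

- (a) every uniform distribution on two distinct atoms of the same slot;
- (b) for each $\mathbf x$ and each $A\subseteq E_{\mathbf x}$ with $|A|\ge D/16$, the distribution obtained from $p_{\mathbf x}$ by moving the mass of $A$ to $\bot$.

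The model consists of the sets $V_I=V_\emptyset\cup\{p_{\mathbf x}:\mathbf x\in I\}$ for $I\subseteq\mathcal X$.

*Learning is hard.* If $\mathbf x\in I$, then $\phi_{V_I}(E_{\mathbf x})=1$. Otherwise $\phi_{V_I}(E_{\mathbf x})\le1-1/(16L)$. Apply Lemma 1 with $\gamma=1/(16L)$, noting that $\gamma/4\ge\epsilon$. The sample complexity is at least

$$\Omega(q^{DL/7}/L^2)-O(\log L),$$

which is $m^{\Omega(2^d/\epsilon)}$ when $\epsilon_0$ is small enough.

*Shattered sunflowers are small.* Suppose that $\phi_{V_I}(F)$ depends on $I$. Then $p_{\mathbf x}(F)>\phi_{V_\emptyset}(F)$ for some $\mathbf x$. By (a), $F$ has at most one atom in each slot. By (b), applied to $A=E_{\mathbf x}\setminus F$, we must have $|E_{\mathbf x}\setminus F|<D/16$.

Two such points would have error sets differing in fewer than $D/8$ slots. So $\mathbf x=\mathbf x(F)$ is unique, and $\phi_{V_I}(F)$ takes two values, the larger exactly when $\mathbf x(F)\in I$.

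Now take a sunflower $(F_i)$ with at least two members that is shattered at some scale. The points $\mathbf x(F_i)$ must be distinct. Let $l$ be the first level at which they do not all agree, and let $\pi$ be their common prefix of length $l-1$.

Some two of the $F_i$ hold different atoms in more than $D/4-2(D/16)=D/8$ slots of level $l$. The kernel has no atom in those slots. Each $F_i$ contains the atom of $E_{\mathbf x(F_i)}$ in more than $D/16$ of them. Thus every petal contains more than $D/16$ of the $Dq$ atoms of the form $(\pi,j,a)$. There are fewer than $16q\le m$ petals. □

**Remark 1.** A very weak adversary already forces the double exponential. Take $L=1$ and $q=2$, and omit $V_\emptyset$. Each $p_{\mathbf x}$ is at most twice the uniform distribution on the $2D$ atoms, so the adversary can at most double the probability of a random fault. Yet Lemma 1 with $\gamma=1/4$ shows that error $1/16$ requires $2^{\Omega(2^d)}$ examples for large $d$.

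### 3.2. Classes That Tolerate Every Fault-Type

We now fix the class and leave the faults unrestricted.

The *star number* $\mathfrak s$ of $\mathcal H_f$ is the supremum of those $s$ for which there are points $\mathbf x_1,\dots,\mathbf x_s$ and hypotheses $h_0,\dots,h_s$ such that, on these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $\mathbf x_i$.

Write $\mathbf x\preceq\mathbf x'$ if $h(\mathbf x)\le h(\mathbf x')$ for all $h\in\mathcal H_f$. The *Dilworth width* $\omega$ is the supremum of the sizes of sets of pairwise incomparable points.

**Theorem 4.** *Let $\mathcal H_f$ be any binary class.*

*(i) If $\mathfrak s\ge2$ and $\epsilon,\delta<1/64$, the supremum of $\mathcal M(\epsilon,\delta;\mathcal H_f,\mathcal U)$ over adversarial fault-types is $\Theta((\mathfrak s+\log(1/\delta))/\epsilon^2)$. The upper bound holds for every $\mathfrak s$.*

*(ii) The supremum over all fault-types is finite for all $\epsilon,\delta$ if and only if $\omega<\infty$. It is then $O((\omega+\log(1/\delta))/\epsilon^2)$.*

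*Proof.* (i) Suppose that an adversarial loss class shatters $z_1,\dots,z_n$. A fault set with zero loss on all of them contains a hypothesis $h_0$ that is correct on all of them. A fault set with loss only on $z_i$ contains a hypothesis that errs on $z_i$ and on none of the others. Hence $n\le\mathfrak s$, and (T2) gives the upper bound.

Conversely, label the points of a star by $h_0$. For nonempty $I$, the fault set $\{h_i:i\in I\}$ has loss 1 exactly on $I$. Apply Lemma 1 with $\gamma=1$.

(ii) Let $\omega<\infty$. By the theorem of Dilworth (1950), applied to each label, any $n$ error sets split into at most $2\omega$ chains under inclusion. Along a chain of length $n_a$, the values of any $\phi_V$ form a nondecreasing vector in $[0,1]^{n_a}$. Such a vector is a convex combination of zero and indicators of suffixes. Doob's inequality therefore bounds the contribution of the chain to $\mathsf R$ by $2\sqrt{n_a}$. Summing gives $\mathsf R\le2\sqrt{2\omega n}$, and (T1) applies.

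Let $\omega=\infty$. By (i), we may assume $\mathfrak s<\infty$. Take pairwise incomparable points $\mathbf x_1,\dots,\mathbf x_{2k}$. For each $i$, incomparability gives a finite set $G_i$ of hypotheses that all output 1 on $\mathbf x_i$, such that every other $\mathbf x_j$ receives 0 from some member. Choose $G_i$ minimal.

By minimality, each member has a point on which it alone outputs 0. Using one member as $h_0$ gives a star, so $|G_i|\le\mathfrak s+1$. The uniform distribution $p_i$ on $G_i$ therefore satisfies

$$p_i(E_{(\mathbf x_i,0)})=1,\qquad p_i(E_{(\mathbf x_j,0)})\le1-\frac1{\mathfrak s+1}\quad(j\ne i).$$

Apply Lemma 1 to the fault sets $\{p_i:i\in I\}$ with $\gamma=1/(\mathfrak s+1)$, and let $k\to\infty$. □

**Example 4.** A single neuron $1\{ax+b\ge0\}$ on the real line has $\mathfrak s=2$ and $\omega=\infty$. It is learnable from $O(\log(1/\delta)/\epsilon^2)$ examples under every adversarial fault-type. By Theorem 1 of Wu et al., the same holds under every random fault-type. Over fault-types that combine the two, its sample complexity is unbounded.

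### 3.3. Neural Networks with Deletion Faults

A specific architecture with specific faults can be much easier than the worst case. Consider the fully connected networks of Wu et al., with $d_0$ real inputs, activation $1\{x\ge0\}$ and $L\ge2$ layers. Each hidden layer has $N$ neurons, and the last layer has one. For an arbitrary family of deletable edge sets, they proved the bound

$$\tilde O\big((d_0LN^3+L^2N^4+d_0^2N^2+\log(1/\delta))/\epsilon^2\big).$$

We improve it when the family is given by a budget.

**Theorem 5.** *Let $\mathcal U_k$ allow the deletion of any set of at most $k$ edges. For every $k$,*

$$\mathcal M(\epsilon,\delta;\mathcal H_f,\mathcal U_k)\le\tilde O\!\left(\frac{d_0N+(L-2)N^3+\log(1/\delta)}{\epsilon^2}\right),$$

*where $\tilde O$ hides logarithms of $d_0$, $N$ and $1/\epsilon$.*

For one hidden layer, this is the usual fault-free bound up to logarithmic factors.

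*Proof.* Suppose that finitely many closed convex sets in $\mathbb R^r$ intersect, and let $\mathbf w$ be the point of least norm in their intersection. Then at most $r$ of the sets already have $\mathbf w$ as their common point of least norm. This follows from Helly's theorem, applied to the sets together with the open ball of radius $\|\mathbf w\|$ about the origin.

Encode "the neuron outputs 1 on $\mathbf a$" as $\langle\mathbf w,\mathbf a\rangle\ge0$, and "it outputs 0" as $\langle\mathbf w,\mathbf a\rangle\le-1$. A neuron that meets finitely many such requirements meets their encodings after rescaling.

Let $\mathbf w^*$ minimize the empirical faulty loss on $n$ examples, and let $S^*$ be the examples on which its loss is zero. We build a network with a short description and zero loss on $S^*$.

*First layer.* Fix a neuron of $\mathbf w^*$ and an input $\mathbf x$ from $S^*$. Let $v$ be its fault-free output. Let $c$ be the least number of incoming deletions that change this output, with $c=d_0+1$ if none do. Require output $v$ on $\mathbf x$ under every set of fewer than $c$ deletions. This defines one closed convex set, determined by $(\mathbf x,v,c)$. Choose the weights of least norm in all these sets. They are determined by at most $d_0$ triples.

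*Middle layers.* Replace each neuron by a fixed representative of the function it computes on $\{0,1\}^N$. By Sauer's lemma, naming this function takes $O(N^2)$ bits. Deleting an edge amounts to zeroing an input, so the behavior under deletions is unchanged.

*Output neuron.* On $S^*$, every new first-layer neuron has the old fault-free output and needs at least as many deletions to flip. Any first-layer state of the new network can thus be produced in $\mathbf w^*$ with no more deletions. Consequently, every vector that reaches the new output neuron under at most $k$ deletions in total also reaches the old one under at most $k$ deletions.

For each $(\mathbf x,y)\in S^*$, require output $y$ on all those vectors. This defines a closed convex set, determined by the example and the new lower layers. The rescaled output weights of $\mathbf w^*$ lie in all these sets. Their common point of least norm is determined by at most $N$ examples.

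The new network also minimizes the empirical faulty loss. It is described by $\kappa=d_0N+N$ sample indices and $\beta=O(d_0N\log(d_0+1)+(L-2)N^3)$ bits. For a fixed description, the network is independent of the examples that are not indexed. Apply Hoeffding's inequality to each of the $n^\kappa2^\beta$ descriptions, and to one nearly optimal parameter. With probability at least $1-\delta$, the regret is

$$O\Big(\sqrt{(\kappa\log n+\beta+\log(1/\delta))/n}\Big).$$

Solving for $n$ completes the proof. □

## 4. Conclusion and Discussion

For binary classification, large shattered sunflowers are the only way in which a fault model can break the link between VC-dimension and sample complexity. When they are absent, ERM learns every VC class. The cost is nearly linear in the sunflower dimension $m$ for adversarial faults, and it can reach $m^{\Theta(2^d/\epsilon)}$ in general.

**Scope of the characterization.** Theorems 2 and 4 concern uniform bounds, and their lower bounds choose how fault sets are assigned to parameters. They do not decide the learnability of every individual pair $(\mathcal H_f,\mathcal U)$. For a fixed $\mathcal U$, Theorem 2 applied to $\{\mathcal U(\mathbf w):\mathbf w\in\mathcal W\}$ gives a sufficient condition.

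**Remaining questions.** The bounds of Theorem 1 differ by a factor of $d\log(md)$. We do not know whether the term $(L-2)N^3$ in Theorem 5 is needed. All our results are statistical, and we make no claim about running time.
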